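# Consistent moving horizon parameter estimation for detectable nonlinear systems under small Gaussian noise and sporadic excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust moving horizon estimators for states and constant parameters converge to a neighborhood whose size is set by the noise. We show that incremental detectability and occasional excitation, the deterministic properties behind these guarantees, also allow the parameter to be recovered exactly. We consider partially observed nonlinear systems with bounded first and second derivatives and a compact convex parameter set. The noise is additive, nondegenerate and Gaussian, with a known level $\sigma$ below a fixed threshold. Any causal feedback is allowed, and neither stability nor ergodicity is assumed. Let $k_t$ count the completed cycles of excitation up to time $t$, where excitation counts only if the preceding noise is of typical size. We construct a scheme that integrates over the states in a horizon of length $O(\log t)$. Its parameter error is almost surely $O(\sigma\sqrt{\log\log k_t/k_t})$ whenever $k_t\to\infty$, however slowly. The maximum likelihood estimator has error $O(\sigma\sqrt{\log t/k_t})$ whenever $k_t/\log t\to\infty$. Counterexamples show that neither restriction on the size of the noise can be dropped.

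## 1 Introduction

Data about a constant parameter accumulate for as long as a system runs, so one would like its estimate to become exact. With noisy partial measurements, it is not clear that this is possible. The state is never known exactly, and nonlinearities turn this uncertainty into systematic output errors that may imitate a change of the parameter. This paper shows that, for small Gaussian noise, the deterministic conditions used in moving horizon estimation (MHE) rule out such imitation.

MHE is robustly stable under incremental input/output-to-state stability (i-IOSS), see [2]. Schiller and Müller [1] extended this theory to unknown parameters without assuming uniform excitation. They describe excitation by an inequality for pairs of trajectories, and their bound improves with each excited horizon. If infinitely many such horizons occur, the error approaches a ball whose radius is determined by the disturbances. Practical stability of the state estimate without any excitation is shown in [3]. These bounds do not average out random noise. Indeed, joint minimization over states and parameters can remain biased even with unlimited data, an instance of the incidental parameter problem [5]. A prediction error method based on MHE was proposed in [4], where a proof of consistency is left open.

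The statistical literature studies the likelihood instead. For ergodic hidden Markov models, the maximum likelihood estimator converges to the set of parameters that generate the true output law [6]. Rates are available under mixing conditions and nonsingularity of the Fisher information [7]. Identifiability and nonsingularity concern the law of the noisy outputs and must be checked separately. James and Le Gland [8] derive consistency from deterministic identifiability, but in the limit of vanishing noise on a fixed time interval. Further identifiability criteria for disturbed control systems are given in [9].

Feedback and irregular excitation generally destroy ergodicity. For linear regressions with measured regressors, Lai and Wei [10] nevertheless proved that least squares is consistent once the excitation outgrows a logarithmic term. A recent result of this type for a class of nonlinear systems with measured states is [11]. We are not aware of a counterpart for general nonlinear systems with unmeasured states.

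*Contribution:* We consider i-IOSS systems with bounded first and second derivatives and additive Gaussian noise of known, sufficiently small level $\sigma$. Our central result converts deterministic excitation into statistical information (Theorem 7). If a window is excited for a wrong parameter $q$ and the preceding noise is of typical size, then at some recent time the exact output predictions under $q$ and under the true $p$ differ by at least a constant times $\min\{1,|q-p|/\sigma\}$. This holds for arbitrarily small $|q-p|$ at a fixed noise level.

On this basis, we design a moving horizon scheme that converges to $p$ as soon as infinitely many cycles of such windows occur (Theorem 9). It does not need to know when they occur, and different windows may excite different parameter directions. We also obtain a theorem of Lai–Wei type for the maximum likelihood estimator (Theorem 14). Section 6 treats the Chua circuit from [1] and gives three counterexamples. The results concern attainable accuracy: we assume that integrals are evaluated exactly, and the constants are very conservative.

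Several tools are borrowed. The two-copy argument in Lemma 12 comes from the theory of filter stability [12, 13]. Lemma 11 is in the spirit of Ruelle's estimates [14], and Lemma 13 uses the decay of inverses of band matrices [15]. The parameter search combines Scheffé tests [16] with successively refined nets, as in [17] and in supervisory observers [18].

*Notation:* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_1$ for the $L^1$ norm. The standard Gaussian density on $\mathbb R^m$ is $\varphi$. The symbols $c,C$ denote positive constants that may change from line to line. They depend only on the dimensions, on the constants in Assumptions 1 and 2 and Definition 3, and on quantities shown as subscripts. A constant $C_\sigma$ may depend on all fixed problem and design parameters. No constant depends on time or on the data.

## 2 Problem setup and preliminaries

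The systems studied here are
$$x_{t+1}=f(x_t,u_t,p)+w_t,\qquad y_t=h(x_t,u_t,p)+v_t,\tag{1}$$
with state $x_t\in\mathbb R^n$, output $y_t\in\mathbb R^m$, and known input $u_t$ in a closed set $\mathbb U$. The unknown parameter $p$ lies in a compact convex set $\mathbb P\subset\mathbb R^o$ with more than one point. Given an initial guess $\bar x_0$, we write $d_{-1}=x_0-\bar x_0$ and $d_t=(w_t,v_t)$.

For given data, every state sequence $\tilde x$ and every $q\in\mathbb P$ have the *residuals*
$$d_{-1}(\tilde x,q)=\tilde x_0-\bar x_0,\qquad d_s(\tilde x,q)=\big(\tilde x_{s+1}-f(\tilde x_s,u_s,q),\ y_s-h(\tilde x_s,u_s,q)\big).$$
With these as disturbances, $(\tilde x,q)$ is a trajectory of (1) that reproduces the data. In particular, $d=d(x,p)$.

**Assumption 1 (Regularity).** The map $(f,h)$ is continuous, and twice continuously differentiable in $(x,p)$. Its first and second derivatives in $(x,p)$ are bounded by $L$ on $\mathbb R^n\times\mathbb U\times\mathbb P$.

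**Assumption 2 (State detectability).** There are a Borel function $U$ and constants $a,a_{\rm p}>0$, $\eta\in(0,1)$ such that
$$a|x-\tilde x|^2\le U(x,\tilde x)\le|x-\tilde x|^2,\tag{2}$$
$$U(x^+,\tilde x^+)\le\eta U(x,\tilde x)+a_{\rm p}|p-\tilde p|^2+|d-\tilde d|^2+|y-\tilde y|^2\tag{3}$$
for any two transitions of (1) with the same input and with $p,\tilde p\in\mathbb P$.

Up to a scaling of $U$, this is the detectability assumption of [1].

**Definition 3 (Excited times).** Fix an integer $T\ge1$ and constants $b>0$, $\kappa\ge0$ with $\kappa a_{\rm p}<1-\eta$. A time $t\ge T$ is *excited for* $q\in\mathbb P$ if every state sequence $\tilde x$ satisfies
$$|p-q|^2\le\kappa U(x_{t-T},\tilde x_{t-T})+b\sum_{s=t-T}^{t-1}|d_s-d_s(\tilde x,q)|^2.\tag{4}$$

Inequality (4) is the inequality for excited trajectory pairs from [1], written with scalar weights for pairs with equal outputs. There, $\kappa$ decays exponentially in $T$, so the condition on $\kappa$ is a lower bound on $T$. In [1], the inequality is imposed on the true and the currently optimal trajectory. We impose it on all trajectories with parameter $q$, which makes it independent of the estimator.

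**Assumption 4 (Noise and inputs).** The vectors $d_{-1},d_0,d_1,\dots$ are independent and $\mathcal N(0,\sigma^2I)$ distributed, with known $\sigma>0$. Each $u_t$ is a measurable function of $y_0,\dots,y_{t-1}$ and of an external random element that is independent of $d$.

The feedback law need not be known. Other known positive definite covariances of $w_t$ and $v_t$ can be normalized by linear changes of coordinates.

**Definition 5 (Calm times and excitation cycles).** Fix $\Lambda\ge1$. A residual sequence $d$ is *$\Lambda$-calm at $t$* if
$$\sum_{s=t-j}^{t-1}|d_s|^2\le\Lambda\sigma^2j\qquad\text{for all }j\in\mathbb I_{[1,t+1]}.\tag{5}$$
Set $t_0=0$. Let $t_{l+1}\le\infty$ be the first time such that, for every $q\in\mathbb P$, the interval $(t_l,t_{l+1}]$ contains a time that is excited for $q$ and at which $d$ is $\Lambda$-calm. The number of completed *excitation cycles* is $k_t=\max\{l:t_l\le t\}$.

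If each excited time is excited for all $q$, then $k_t$ simply counts the calm excited times. We will use that a sequence which is $\Lambda$-calm at $t$ is $(i+1)\Lambda$-calm at $t-i$.

**Remark 6.** Under Assumption 4, most times are calm. Let $\chi=2^{(n+m)/2}e^{-\Lambda/4}<1/2$, and let $Z_t$ be the number of indices $j$ that violate (5). By Chernoff's bound, index $j$ does so with probability at most $\chi^j$. Hence $\mathrm EZ_t\le\chi/(1-\chi)$.

Violations at time $t+i$ with $j\le i$ are independent of $Z_t$, so $|\mathrm{Cov}(Z_t,Z_{t+i})|\le C\chi^{i/2}$. The strong law of large numbers therefore holds along any increasing sequence of times chosen independently of $d$. Along such a sequence, the upper frequency of non-calm times is almost surely at most $\chi/(1-\chi)$. If these times are excited for all $q$, then $k_t$ is eventually at least a fixed fraction of their number. Likewise, under any feedback, $k_t$ grows linearly if the times excited for all $q$ have lower density greater than $\chi/(1-\chi)$.

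## 3 Moving horizon estimation with vanishing parameter error

### 3.1 Design

The scheme consists of a robust state prior, finite-horizon output predictions, and a parameter search.

*State prior.* Fix $\bar p\in\mathbb P$ and $\bar N$ with $4\eta^{\bar N}<a$, and put $\bar N_t=\min\{t,\bar N\}$. For $t\ge1$, let $\bar x_t$ be the final state of a measurably selected minimizer of
$$\eta^{\bar N_t}|\tilde x_{t-\bar N_t}-\bar x_{t-\bar N_t}|^2+\sum_{s=t-\bar N_t}^{t-1}\eta^{t-1-s}|d_s(\tilde x,\bar p)|^2 .$$
This is a discounted MHE scheme as in [2], with the parameter frozen. By (2), (3) and optimality, $a|\bar x_t-x_t|^2$ is at most four times the cost of the true states. Iterating this bound gives, for some $\bar\eta\in(0,1)$,
$$|\bar x_t-x_t|^2\le C\Big(|\bar p-p|^2+\sum_{s=-1}^{t-1}\bar\eta^{\,t-1-s}|d_s|^2\Big).\tag{6}$$

Let $\bar d=d(\bar x,\bar p)$. We call $t$ *admissible* if $\bar d$ is $\bar\Lambda$-calm at $t$, where $\bar\Lambda$ is a design constant. This is decided before $y_t$ is measured, since it is equivalent to $\Gamma_t=0$ for
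$$\Gamma_0=0,\qquad\Gamma_{t+1}=\max\{0,\ \Gamma_t+|\bar d_t|^2-\bar\Lambda\sigma^2\}.$$

*Output predictions.* For a horizon $N$ and $N_t=\min\{t,N\}$, consider the cost
$$J_t^N(\tilde x,q)=\tfrac12|\tilde x_{t-N_t}-\bar x_{t-N_t}|^2+\tfrac12\sum_{s=t-N_t}^{t-1}|d_s(\tilde x,q)|^2.\tag{7}$$
Instead of minimizing over $(\tilde x_{t-N_t},\dots,\tilde x_t)$, we give these states the probability density proportional to $\exp(-J_t^N/\sigma^2)$. Let $\pi_t^N(\cdot|q)$ be the resulting density of $\tilde x_t$, and define
$$\ell_t^N(y|q)=\int\sigma^{-m}\varphi\Big(\frac{y-h(\tilde x_t,u_t,q)}{\sigma}\Big)\pi_t^N(\tilde x_t|q)\,d\tilde x_t.$$
We drop the superscript when $N\ge t$. Under Assumption 4, Bayes' rule shows that $\pi_t(\cdot|p)$ and $\ell_t(\cdot|p)$ are the conditional densities of $x_t$ and $y_t$ given the past outputs and the external random element.

*Parameter search.* For design constants $\varepsilon\in(0,1]$ and $K\ge1$, put
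$$\sigma_j=2^{-j}\sigma,\quad\varepsilon_j=2^{-j}\varepsilon,\quad N(j)=\lceil K\log(16K/\varepsilon_j)\rceil,\quad\beta_i=12\log(i+1).$$
The search runs in epochs $i=1,2,\dots$, and epoch $i$ has levels $j\in\mathbb I_{[0,i]}$.

To *open* level $j$ on a region $\mathbb P_j\subseteq\mathbb P$, we choose a maximal set $\mathcal C_j\subset\mathbb P_j$ of candidates whose mutual distances exceed $\min\{\sigma_j,\varepsilon_j/(16K)\}$. All candidates are initially *live*. Each pair $(q,q')$ of distinct candidates, taken in one fixed order, receives a score $S=0$. An epoch starts by deleting all earlier levels and opening level $0$ on $\mathbb P$. At each time $t$, the following steps are performed.

1. If $t$ is admissible, consider every open level $j$ and every pair $(q,q')$ in it, live or not. Write $\ell=\ell_t^{N(j)}(\cdot|q)$ and $\ell'=\ell_t^{N(j)}(\cdot|q')$. If $\|\ell-\ell'\|_1\ge\varepsilon_j/2$, update
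$$S\leftarrow S+1_{\mathcal Y}(y_t)-\tfrac12\int_{\mathcal Y}(\ell+\ell'),\qquad\mathcal Y=\{y:\ell(y)>\ell'(y)\}.\tag{8}$$
Discard $q'$ if $S\ge\beta_i/\varepsilon_j$, and discard $q$ if $S\le-\beta_i/\varepsilon_j$. A discarded candidate is no longer live.
2. If some open level has no live candidate, start epoch $i+1$.
3. Otherwise, let $j$ be the last opened level. If its live candidates have diameter at most $2\sigma_j$, the level is *passed*, and we pick a live candidate $q_j$. If $j<i$, we then open level $j+1$ on $\{q\in\mathbb P:|q-q_j|\le3\sigma_j\}$. If $j=i$, we set $\hat p_{t+1}=q_i$ and start epoch $i+1$.

In all other cases $\hat p_{t+1}=\hat p_t$, with $\hat p_0=\bar p$. Passed levels stay open until their epoch ends, which allows the scheme to recover from a wrong choice of region.

### 3.2 Convergence analysis

The analysis rests on two deterministic results. The first is proved in Section 4 and the second in Appendix A.

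**Theorem 7 (Excitation implies separation).** Let Assumptions 1 and 2 hold, and let $\Lambda\ge1$. There exist $\bar\sigma>0$, $\varepsilon\in(0,1]$ and an integer $M\ge T$ with the following property. Let $\sigma\le\bar\sigma$, and consider any trajectory of (1) and any $q\in\mathbb P$. If $t\ge M$ is excited for $q$ and $d$ is $\Lambda$-calm at $t$, then some $s\in\mathbb I_{[t-M,t-1]}$ satisfies
$$\|\ell_s(\cdot|q)-\ell_s(\cdot|p)\|_1\ge\varepsilon\min\{1,|q-p|/\sigma\}.\tag{9}$$
The constants $\bar\sigma,\varepsilon,M$ depend only on $\Lambda$, the dimensions, and the constants in Assumptions 1 and 2 and Definition 3.

**Lemma 8.** Let Assumptions 1 and 2 hold, and fix $\sigma>0$.

(a) For every $\Lambda'\ge1$ there is $\bar\Lambda\ge1$ such that $\bar d$ is $\bar\Lambda$-calm at every time at which $d$ is $\Lambda'$-calm.

(b) For every $\bar\Lambda\ge1$ there is $K\ge1$ such that, whenever $\bar d$ is $\bar\Lambda$-calm at $t$,
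$$\|\ell_t^N(\cdot|q)-\ell_t(\cdot|q')\|_1\le K\big(e^{-N/K}+|q-q'|\big)\tag{10}$$
for all $N\ge1$ and $q,q'\in\mathbb P$. The same bound holds with $\pi$ in place of $\ell$.

We tune the scheme with $\varepsilon$ from Theorem 7, and with $\bar\Lambda$ and $K$ from Lemma 8 for $\Lambda'=(M+1)\Lambda$. The time $s$ in (9) is then admissible.

Theorem 7 has the following consequence for $\sigma\le\bar\sigma$. For all $\tau\le t$ and $q\in\mathbb P$,
$$\#\{s\in\mathbb I_{[\tau,t-1]}:\ s\text{ is admissible and satisfies (9)}\}\ \ge\ \frac{k_t-k_\tau}{M}-1.\tag{11}$$
Indeed, $(\tau,t]$ contains at least $k_t-k_\tau-1$ complete cycles. Hence at least $k_t-k_\tau-M$ calm times in $\mathbb I_{[\tau+M,t]}$ are excited for $q$. Each of them provides a time $s$, and each $s$ is provided at most $M$ times.

**Theorem 9 (Exact parameter recovery).** Let Assumptions 1, 2 and 4 hold with $\sigma\le\bar\sigma$, and let the scheme be tuned as above. Almost surely, if $k_t\to\infty$, then
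$$\limsup_{t\to\infty}\sqrt{\frac{k_t}{\log\log k_t}}\ |\hat p_t-p|\le C_\Lambda\sigma.\tag{12}$$
At any time $t\ge2$, the horizons, the number of stored samples and the number of scores are at most $C_\sigma\log t$.

Three features of this result deserve comment.

1. The noise level is fixed. The threshold $\bar\sigma$ does not depend on the desired accuracy, on the feedback, or on the lengths of the unexcited periods.
2. No growth rate of $k_t$ is required, and no single window has to excite all parameter values. The scheme evaluates neither (4) nor (5) along the true trajectory.
3. The rate is optimal over the system class up to the factor $\sqrt{\log\log k_t}$. For $y_t=u_tp+v_t$ with a fixed sequence $u_t\in\{0,1\}$ and large $\Lambda$, Remark 6 shows that $k_t$ has the order of the number $k$ of nonzero inputs. The minimax error for a Gaussian mean has order $\sigma/\sqrt k$, and the sample mean itself fluctuates at the rate (12).

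**Proof of Theorem 9.** We analyze a single score in Part 1 and a typical epoch in Part 2. Part 3 shows that every epoch ends, Part 4 derives the rate, and Part 5 bounds the storage. By a volume argument, $\#\mathcal C_j\le C_\sigma$ for all $j$.

**Part 1.** Consider a level $j$ in epoch $i$ whose region contains $p$. Let $q^*$ be a candidate nearest to $p$. It is determined at the stopping time at which the level is opened. Maximality of $\mathcal C_j$ and (10) give $|q^*-p|\le\sigma_j$ and, at admissible times,
$$\|\ell_t^{N(j)}(\cdot|q^*)-\ell_t(\cdot|p)\|_1\le\varepsilon_j/8.\tag{13}$$

Take another candidate $q$. Let $S$ be the score of this pair, with the sign chosen so that positive values favor $q^*$, and let $\nu$ be its number of updates. In (8) we have $\int_{\mathcal Y}(\ell-\ell')\ge\varepsilon_j/4$. By (13), the conditional probability of $y_t\in\mathcal Y$ differs by at most $\varepsilon_j/16$ from its prediction under $q^*$. Each increment of $S$ therefore has conditional mean at least $\varepsilon_j/8-\varepsilon_j/16=\varepsilon_j/16$.

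Each increment also lies in a predictable interval of length one. By Hoeffding's lemma,
$$X=\exp\big(-\varepsilon_jS/4+\nu\varepsilon_j^2/128\big)$$
is a nonnegative supermartingale starting at one. Thus $X$ is almost surely bounded, and $\nu\to\infty$ forces $S\to\infty$. Moreover, with conditional probability at least $1-(i+1)^{-3}$, it stays below $e^{\beta_i/4}$. In that case, at all times,
$$S>\nu\varepsilon_j/32-\beta_i/\varepsilon_j.\tag{14}$$

Now suppose that $|q-p|>\sigma_j$. At each time counted in (11), inequalities (9), (10) and (13) show that the predictions under $q$ and $q^*$ differ by at least $\varepsilon_j-\varepsilon_j/16-\varepsilon_j/8>\varepsilon_j/2$. The score is therefore updated. If the level is active from time $\tau$ on, then at time $t$
$$\nu\ge(k_t-k_\tau)/M-1.\tag{15}$$

**Part 2.** Call an epoch *good* if (14) holds for all pairs involving $q^*$, at all opened levels whose region contains $p$. The probability that epoch $i$ occurs and is not good is at most $C_\sigma(i+1)^{-2}$. By the Borel–Cantelli lemma, almost surely only finitely many epochs are not good.

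Consider a good epoch and a level $j$ whose region contains $p$. By (14), $q^*$ is never discarded. If the level is passed, then $|q_j-p|\le|q_j-q^*|+|q^*-p|\le3\sigma_j$. By induction, every opened region contains $p$, and Step 2 never applies.

By (14) and (15), all candidates with $|q-p|>\sigma_j$ have been discarded once
$$(k_t-k_\tau)/M-1\ge64\beta_i/\varepsilon_j^2 .$$
The level is passed by then. Since $k_t$ increases by at most one per step, summation over $j\le i$ shows that a good epoch increases $k_t$ by at most $C_\Lambda4^i\log(i+1)$. Its output is within $3\sigma_i$ of $p$.

**Part 3.** Suppose that $k_t\to\infty$ and that some epoch $i$, good or not, never ends. Let $j$ be its largest opened level whose region contains $p$; level $0$ has this property. By (15) and boundedness of $X$, every candidate of level $j$ with $|q-p|>\sigma_j$ is eventually discarded. Hence level $j$ is passed, and $j<i$.

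Since Step 2 never applies, some candidate $q^\circ$ of this level stays live forever. It satisfies $|q^\circ-p|\le\sigma_j$ and $|q_j-q^\circ|\le2\sigma_j$. The region of level $j+1$ thus contains $p$, a contradiction.

**Part 4.** Let $k_t\to\infty$. By Parts 2 and 3, all epochs end and all but finitely many are good. For all sufficiently large $i$ and all $t$ in epoch $i+1$,
$$|\hat p_t-p|\le3\sigma2^{-i},\qquad k_t\le C_\Lambda4^i\log i.$$
The function $k/\log\log k$ is eventually increasing, so $k_t/\log\log k_t\le C_\Lambda4^i$. This proves (12).

**Part 5.** For $j\ge C_\sigma$, convexity of $\mathbb P$ implies that $\mathbb P_j$ contains a segment of length $6\sigma_j$. Then $\mathcal C_j$ has diameter at least $4\sigma_j$, and the level can be passed only after a discard. Scores change by at most one per step, so this takes at least $\beta_i/\varepsilon_j\ge2^j$ steps. All levels open at time $t$ therefore satisfy $j\le\log_2t+C_\sigma$. The storage bounds follow from $N(j)\le C_\sigma(j+1)$ and $\#\mathcal C_j\le C_\sigma$. ∎

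The scheme also recovers, on time average, the optimal state estimator for the known parameter.

**Corollary 10.** Let the conditions of Theorem 9 hold, and let $N'_s\to\infty$ be any sequence of horizons. Almost surely, if $k_t\to\infty$, then
$$\frac1t\sum_{s=0}^{t-1}\big\|\pi_s^{N'_s}(\cdot|\hat p_s)-\pi_s(\cdot|p)\big\|_1\to0.$$

**Proof.** Fix $\Lambda'$. By Lemma 8 and Theorem 9, the summands tend to zero along the times at which $d$ is $\Lambda'$-calm. The other summands are at most $2$. By Remark 6, their upper frequency tends to zero as $\Lambda'\to\infty$ through the integers. ∎

## 4 From excitation to separation

Linearizing (1) along the true trajectory leaves errors of order $\sigma^2$. This alone gives no information about parameter differences smaller than $\sigma^2$. We will show that, in the *difference* of two predictions, the linearization error is only a fraction $O(\sigma)$ of $|q-p|$, uniformly in time.

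### 4.1 Auxiliary results

Assumptions 1 and 2 hold throughout this section, and all arguments are deterministic. In particular, any state sequence and parameter may play the role of $(x,p)$, with their residuals as $d$.

We use the scaled coordinates $\tilde x_s=x_s+\sigma\xi_s$, $q=p+\sigma\theta\in\mathbb P$ and $\delta_s=d_s/\sigma$. Put
$$F_s(\xi_s,\theta)=\sigma^{-1}\big(f(\tilde x_s,u_s,q)-f(x_s,u_s,p)\big),$$
and define $H_s$ from $h$ in the same way. The map $(F_s,H_s)$ vanishes at the origin. Its first derivative is bounded by $L$ and its second by $L\sigma$. The scaled residuals are $r_s=d_s(\tilde x,q)/\sigma=\delta_s+R_s$, where
$$R_{-1}=\xi_0,\qquad R_s(\xi,\theta)=\big(\xi_{s+1}-F_s(\xi_s,\theta),\ -H_s(\xi_s,\theta)\big).$$
They satisfy
$$\tfrac14|R_s|^2-\tfrac12|\delta_s|^2\le\tfrac12|r_s|^2\le|R_s|^2+|\delta_s|^2,\qquad\int e^{-|R_s|^2/8}d\xi_{s+1}\le(8\pi)^{n/2}.\tag{16}$$

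For $U_s=\sigma^{-2}U(x_s,\tilde x_s)$, Assumption 2 gives
$$a|\xi_s|^2\le U_s\le|\xi_s|^2,\qquad U_{s+1}\le\eta U_s+a_{\rm p}|\theta|^2+|R_s|^2.\tag{17}$$
Suppose that $t$ is excited for $q$, and let $j\in\mathbb I_{[T,t]}$. We iterate (17) from $t-j$ to $t-T$ and insert the result in (4). Since $\kappa a_{\rm p}<1-\eta$, the term in $|\theta|^2$ can be absorbed. For all $\xi$, this yields
$$|\theta|^2\le C_0\Big(\eta^j|\xi_{t-j}|^2+\sum_{s=t-j}^{t-1}\eta^{t-1-s}|R_s|^2\Big),\tag{18}$$
with a constant $C_0$ that does not depend on $j$.

Let $\mathrm E_{t,\theta}$ and $\mathrm{Cov}_{t,\theta}$ refer to the probability density on $(\xi_0,\dots,\xi_t)$ proportional to $\exp(-\frac12\sum_{s=-1}^{t-1}|r_s|^2)$. Under this law, $\tilde x_t$ has density $\pi_t(\cdot|q)$. The next two lemmas are proved in Appendix A. Their constants do not depend on $\sigma$.

**Lemma 11.** Let $d$ be $\Lambda$-calm at $t$, and put $\gamma=(1-\eta)a/8$. For all $j\in\mathbb I_{[0,t]}$,
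$$\mathrm E_{t,\theta}\exp\Big(\gamma\sum_{s=t-j}^t|\xi_s|^2\Big)\le\exp\big(C(\Lambda+|\theta|^2)(j+1)\big).$$

**Lemma 12.** Let $d$ be $\Lambda$-calm at $t$, let $|\theta|\le\Theta$, and let $G:\mathbb R^n\to[-1,1]$ be Borel.

(a) If the Borel functions $\Phi_s(\xi_s,\xi_{s+1})$ satisfy $|\Phi_s|\le\Omega_s:=1+|\delta_s|^2+|\xi_s|^2+|\xi_{s+1}|^2$, then
$$\sum_{s=0}^{t-1}\big|\mathrm{Cov}_{t,\theta}(G(\xi_t),\Phi_s)\big|\le C_{\Lambda,\Theta}.$$

(b) For $N\le t$, let $\mathrm E'$ refer to the density on $(\xi_{t-N},\dots,\xi_t)$ proportional to $\exp(-\frac12|\xi_{t-N}|^2-\frac12\sum_{s=t-N}^{t-1}|r_s|^2)$. Then
$$|\mathrm E_{t,\theta}G(\xi_t)-\mathrm E'G(\xi_t)|\le C_{\Lambda,\Theta}\,e^{-c_{\Lambda,\Theta}N}.$$

Let $A_s(\xi,\theta)$ be the linear part of $R_s$ at the origin, and consider the least squares problem
$$V_t=\min_{z_0,\dots,z_t}\sum_{s=-1}^{t-1}|A_s(z,\theta)|^2.\tag{19}$$
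Denote its minimizer by $z^t$, and put $\psi_t=DH_t(0,0)(z_t^t,\theta)$. In the linearized system, $\psi_t$ is the shift of the Kalman output prediction caused by $\theta$. The following lemma compares it with the exact nonlinear prediction.

**Lemma 13.** The minimizer is unique, and $\max_s|z_s^t|\le C|\theta|$. If $d$ is $\Lambda$-calm at $t$ and $|\theta|\le\Theta$, then
$$\|\ell_t(\cdot|q)-\ell_t(\cdot|p)\|_1+\|\pi_t(\cdot|q)-\pi_t(\cdot|p)\|_1\le C_{\Lambda,\Theta}|\theta|,\tag{20}$$
$$\|\ell_t(\cdot|q)-\ell_t(\cdot|p)\|_1\ge c_{\Lambda,\Theta}|\psi_t|-C_{\Lambda,\Theta}\,\sigma|\theta|.\tag{21}$$

**Proof. Part 1.** Summing (17) with $\theta=0$ and using $U_0\le|R_{-1}|^2$ gives
$$(1-\eta)a\sum_{s=0}^t|\xi_s|^2\le\sum_{s=-1}^{t-1}|R_s(\xi,0)|^2.$$
Rescaling $\xi$ toward zero gives the same inequality with $A_s$ in place of $R_s$. The matrix $\mathcal H$ of the quadratic form $\sum_s|A_s(\xi,0)|^2$ is therefore block tridiagonal, with spectrum in an interval $[h_1,h_2]\subset(0,\infty)$ that depends only on the system constants.

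The normal equations read $\mathcal Hz^t=\mathbf b$, where each block of $\mathbf b$ has norm at most $C|\theta|$. In the series $\mathcal H^{-1}=h_2^{-1}\sum_{i\ge0}(I-\mathcal H/h_2)^i$, the $i$-th power has norm at most $(1-h_1/h_2)^i$ and at most $2i+1$ nonzero blocks per block row. Hence
$$|z_s^t|\le C|\theta|\sum_{i\ge0}(2i+1)(1-h_1/h_2)^i\le C|\theta|.$$

**Part 2.** Let $g:\mathbb R^m\to[-1,1]$ be Borel and put $\bar g=g*\varphi$, so that $|\bar g|\le1$ and $|\nabla\bar g|\le1$. For $\lambda\in[0,1]$, define
$$\mu(\lambda)=\int g\Big(\frac{y-h(x_t,u_t,p)}\sigma\Big)\ell_t(y|p+\lambda\sigma\theta)\,dy=\mathrm E_{t,\lambda\theta}\,\bar g(H_t(\xi_t,\lambda\theta)).$$
Fix any path $z=(z_0,\dots,z_t)$, and let $\partial$ denote the derivative at $(\xi,\lambda\theta)$ in the direction $(z,\theta)$. We translate the integration variable by $\lambda z$, differentiate in $\lambda$, and translate back. The Gaussian tails justify differentiation under the integral, and we obtain
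$$\mu'(\lambda)=\mathrm E_{t,\lambda\theta}\big[\nabla\bar g(H_t)\cdot\partial H_t\big]-\mathrm{Cov}_{t,\lambda\theta}\Big(\bar g(H_t),\sum_{s=-1}^{t-1}r_s\cdot\partial R_s\Big).\tag{22}$$

First take $z=0$. Then $|\partial H_t|\le L|\theta|$, $\partial R_{-1}=0$, and $|r_s\cdot\partial R_s|\le C_\Theta|\theta|\Omega_s$ for $s\ge0$. Lemma 12(a) gives $|\mu'|\le C_{\Lambda,\Theta}|\theta|$. With $z=0$, the same computation applies to any Borel function $G(\xi_t)$ bounded by one in place of $\bar g(H_t)$, and the first term is then absent. This proves (20).

**Part 3.** Now take $z=z^t$ and put $\alpha_s=A_s(z,\theta)$. We decompose
$$r_s\cdot\partial R_s=A_s(\xi,0)\cdot\alpha_s+\big(\delta_s+A_s(0,\lambda\theta)\big)\cdot\alpha_s+\Phi_s,$$
$$\Phi_s=r_s\cdot(\partial R_s-\alpha_s)+\big(R_s(\xi,\lambda\theta)-A_s(\xi,\lambda\theta)\big)\cdot\alpha_s.$$
The first terms sum to zero by the normal equations. The second terms do not depend on $\xi$. Only the $\Phi_s$ therefore contribute to the covariance in (22).

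We have $\Phi_{-1}=0$. For $s\ge0$, Part 1 and the bound $L\sigma$ on second derivatives give $|\Phi_s|\le C_\Theta\sigma|\theta|\Omega_s$. They also give $|\partial H_t-\psi_t|\le C\sigma(|\xi_t|+\Theta)|\theta|$. By Lemmas 11 and 12(a),
$$\big|\mu'(\lambda)-\mathrm E_{t,\lambda\theta}[\nabla\bar g(H_t)]\cdot\psi_t\big|\le C_{\Lambda,\Theta}\,\sigma|\theta|.$$

If $\psi_t=0$, then (21) is trivial. Otherwise, let $\mathbf e=\psi_t/|\psi_t|$ and $g(y)=\operatorname{sign}(\mathbf e\cdot y)$. Then
$$\nabla\bar g(H_t)\cdot\psi_t=\sqrt{2/\pi}\,e^{-(\mathbf e\cdot H_t)^2/2}|\psi_t|.$$
By Jensen's inequality and Lemma 11, the expectation of this expression is at least $c_{\Lambda,\Theta}|\psi_t|$. Integration over $\lambda$ proves (21). ∎

### 4.2 Proof of Theorem 7

We first choose $M$. We then treat large $|\theta|$, which fixes a threshold $\Theta$, and finally $|\theta|\le\Theta$, which fixes $\bar\sigma$.

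**Part 1.** By Lemma 13, Lemma 11 with $j=0$, and Markov's inequality, there is a constant $C_1$, depending only on the system, with two properties. First, $|z_s^t|\le C_1|\theta|$ for all $s\le t$. Second, if $d$ is $\Lambda'$-calm at a time $\tau$ and $|\theta|^2\ge\Lambda'\ge1$, then
$$\mathrm E_{\tau,\theta}1\{|\xi_\tau|>C_1|\theta|\}\le e^{-|\theta|^2}.\tag{23}$$

Choose $M\ge T$ with $C_0C_1^2\eta^M\le1/2$. Put $\tau=t-M$, $\Lambda'=(M+1)\Lambda$ and $c_1=1/(2C_0)$. Then $d$ is $\Lambda'$-calm at all times in $\mathbb I_{[\tau,t]}$, and (18) gives
$$|\xi_\tau|\le C_1|\theta|\quad\Longrightarrow\quad\sum_{s=\tau}^{t-1}|R_s(\xi,\theta)|^2\ge c_1|\theta|^2.\tag{24}$$

**Part 2.** Let $|\theta|^2\ge\Lambda'$. The chain rule for densities gives $\prod_{s=\tau}^{t-1}\sigma^m\ell_s(y_s|q)=\mathrm E_{\tau,\theta}\,\mathcal I(\xi_\tau)$, where
$$\mathcal I(\xi_\tau)=(2\pi)^{-(n+m)M/2}\int\exp\Big(-\tfrac12\sum_{s=\tau}^{t-1}|r_s|^2\Big)d\xi_{\tau+1}\cdots d\xi_t\le1.$$
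If $|\xi_\tau|\le C_1|\theta|$, then (16) and (24) give $\mathcal I(\xi_\tau)\le C_\Lambda e^{-c_1|\theta|^2/8}$. Together with (23), this yields
$$\prod_{s=\tau}^{t-1}\sigma^m\ell_s(y_s|q)\le e^{-|\theta|^2}+C_\Lambda e^{-c_1|\theta|^2/8}.\tag{25}$$

For $s\in\mathbb I_{[\tau,t-1]}$ we have $|v_s|^2\le\Lambda M\sigma^2$. Jensen's inequality and Lemma 11 therefore give
$$\sigma^m\ell_s(y_s|p)=\mathrm E_{s,0}\,\varphi\big(v_s/\sigma-H_s(\xi_s,0)\big)\ge c_2$$
with a constant $c_2=c_\Lambda>0$.

Choose $\Theta\ge\sqrt{\Lambda'}$ so that the right side of (25) is at most $(c_2/2)^M$ for $|\theta|\ge\Theta$. For such $\theta$, some $s$ satisfies $\sigma^m\ell_s(y_s|q)\le c_2/2$. The function
$$v\mapsto\sigma^m\big(\ell_s(y_s+\sigma v|p)-\ell_s(y_s+\sigma v|q)\big)$$
is a difference of two mixtures of translates of $\varphi$, and hence is $2$-Lipschitz. It is at least $c_2/2$ at the origin, and thus at least $c_2/4$ on a ball of radius $c_2/8$. Consequently, $\|\ell_s(\cdot|q)-\ell_s(\cdot|p)\|_1\ge c_\Lambda$.

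**Part 3.** Let $|\theta|\le\Theta$. We apply (24) to $\xi=z^t$. Since $|R_s(z^t,\theta)-A_s(z^t,\theta)|\le C\sigma\Theta|\theta|$, a sufficiently small $\bar\sigma$ ensures
$$V_t-V_\tau\ge\sum_{s=\tau}^{t-1}|A_s(z^t,\theta)|^2\ge\tfrac14c_1|\theta|^2.$$

The path $z^s$ can be extended by one step so that the first component of $A_s$ vanishes. Its second component is then $-\psi_s$, so $V_{s+1}\le V_s+|\psi_s|^2$. Hence some $s\in\mathbb I_{[\tau,t-1]}$ satisfies $|\psi_s|^2\ge c_1|\theta|^2/(4M)$.

We apply (21) at this time $s$, with $\Lambda'$ in place of $\Lambda$. After decreasing $\bar\sigma$ once more, we obtain $\|\ell_s(\cdot|q)-\ell_s(\cdot|p)\|_1\ge c_\Lambda|\theta|$. Together with Part 2, this proves (9). ∎

## 5 Full information: maximum likelihood estimation

If all data are kept, one can maximize the likelihood directly. It is obtained by integrating the states out of the full information cost (7):
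$$\mathcal L_t(q)=\prod_{s=0}^{t-1}\ell_s(y_s|q)\ \propto\ \int e^{-J_t(\tilde x,q)/\sigma^2}\,d\tilde x_0\cdots d\tilde x_t,$$
where the proportionality factor does not depend on $q$. This estimator needs none of the detectability or excitation constants.

**Theorem 14.** Let Assumptions 1 and 2 hold, and let $p_t^*$ be any maximizer of $\mathcal L_t$ on $\mathbb P$.

(a) Let $k'_t$ be the minimum over $q\in\mathbb P$ of the number of times up to $t$ that are excited for $q$. For every $\sigma>0$ and every disturbance sequence,
$$k'_t\,|p_t^*-p|^2\le C\sum_{s=-1}^{t-1}\big(\sigma^2+|d_s|^2\big).$$

(b) If Assumption 4 holds with $\sigma\le\bar\sigma$, then almost surely, for all sufficiently large $t$,
$$k_t\min\{\sigma^2,|p_t^*-p|^2\}\le C_\Lambda\sigma^2\log t.$$
In particular, if $k_t/\log t\to\infty$, then eventually $|p_t^*-p|\le C_\Lambda\sigma\sqrt{\log t/k_t}$.

**Proof.** (a) Let $\theta=(p_t^*-p)/\sigma$. For each time $\tau\le t$ that is excited for $p_t^*$, apply (18) at time $\tau$ with $j=\tau$. Summation gives $k'_t|\theta|^2\le C\sum_{s=-1}^{t-1}|R_s|^2$ for all $\xi$.

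Let $\mathcal Z(\theta)=\int\exp(-\frac12\sum_s|r_s|^2)\,d\xi$ and $\Delta=\sum_{s=-1}^{t-1}|\delta_s|^2$. By (16),
$$\mathcal Z(\theta)\le\exp\big(C(t+1)+\Delta/2-ck'_t|\theta|^2\big),\qquad\mathcal Z(0)\ge\exp\big(-C(t+1)-\Delta\big).$$
For the second bound, we restrict the integral to $\max_s|\xi_s|\le1$. The claim follows from $\mathcal Z(\theta)\ge\mathcal Z(0)$.

(b) Put $D_s(q)=\|\ell_s(\cdot|q)-\ell_s(\cdot|p)\|_1$. The standard bound $\int\sqrt{\ell_s(\cdot|q)\ell_s(\cdot|p)}\le e^{-D_s(q)^2/8}$ shows that, for fixed $q$,
$$X_t(q)=\sqrt{\mathcal L_t(q)/\mathcal L_t(p)}\ \exp\Big(\tfrac18\sum_{s<t}D_s(q)^2\Big)$$
is a supermartingale with $X_0=1$. Let $\mathcal G_t\subset\mathbb P$ be a deterministic $\sigma t^{-2}$-net with at most $C_\sigma t^{2o}$ points. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\max_{q\in\mathcal G_t}X_t(q)\le t^{2o+2}$ for all large $t$.

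For all large $t$, we also have $\max_{s<t}|\delta_s|^2\le t$ almost surely, and $|\theta|^2\le t$ for all $q\in\mathbb P$. Lemma 11 with $\Lambda=j=t$ then gives $\sum_s\mathrm E_{t,\theta}|r_s|^2\le Ct^2$. Hence
$$|\nabla_\theta\log\mathcal L_t|\le L\sum_{s=0}^{t-1}\mathrm E_{t,\theta}|r_s|\le Ct^{3/2}.$$

The net point $q$ nearest to $p_t^*$ thus satisfies $\mathcal L_t(q)\ge e^{-1}\mathcal L_t(p)$ for large $t$. The bound on $X_t(q)$ now gives $\sum_{s<t}D_s(q)^2\le C\log t$. By (11) with $\tau=0$,
$$(k_t/M-1)\,\varepsilon^2\min\{1,|q-p|^2/\sigma^2\}\le C\log t.$$
The claim follows because $|q-p_t^*|\le\sigma t^{-2}$ and $k_t\le t$. ∎

## 6 Examples

*Chua's circuit.* The system simulated in [1] is
$$\begin{aligned}x_1^+&=x_1+0.128\,(x_2-0.6x_1+1.1x_1^2-px_1^3)+w_1,\\x_2^+&=x_2+0.01\,(x_1-x_2+x_3)+w_2,\\x_3^+&=x_3-0.191\,x_2+w_3,\qquad y=x_1+v,\end{aligned}$$
with $\mathbb P=[0.2,0.8]$. We take Gaussian noise and cut off the quadratic and cubic terms smoothly outside $|x_1|\le3$. Assumption 1 then holds.

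The $(x_2,x_3)$ subsystem is linear and driven by the measured state $x_1$. Its matrix has trace $1.99$ and determinant $0.99191$, so it is Schur stable. A quadratic Lyapunov function of this subsystem, plus a small multiple of $(x_1-\tilde x_1)^2$, satisfies Assumption 2 after scaling.

For two trajectories with equal outputs, $x_1-\tilde x_1=\tilde v-v$. If $|x_{1,t-2}|\le3$, the first equation gives
$$|x_{1,t-2}|^3|p-q|\le C\big(|x_{2,t-2}-\tilde x_{2,t-2}|+|d_{t-2}-\tilde d_{t-2}|+|d_{t-1}-\tilde d_{t-1}|\big).$$
The difference in $x_2$ is bounded by $Ce^{-cT}|x_{t-T}-\tilde x_{t-T}|$ plus a multiple of the disturbance differences in the window. Hence, for each $\alpha>0$, there are $T,b,\kappa$ such that every $t\ge T$ with $\alpha\le|x_{1,t-2}|\le3$ is excited for all $q$. For sufficiently small noise, infinitely many calm times of this kind yield exact recovery, whatever the gaps between them.

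In the three counterexamples below, $\bar x_0=0$. In each of them, the state is a Lipschitz function of at most two past disturbances, and Assumption 2 holds with a diagonal quadratic $U$.

*Minimizing over the states is not enough.* Consider
$$x^+=w,\qquad y=p+1-\cos x+v,\qquad\mathbb P=[-1,1],\quad p=0.$$
All $t\ge2$ are excited for all $q$, with $T=2$ and $\kappa=0$. Minimizing $J_t$ over the states gives $\frac12\sum_{s<t}\phi(y_s-q)$, where $\phi(z)=\min_x\{x^2+(z-1+\cos x)^2\}$. Since $2(1-\cos x)\le x^2$, we have $0\le\phi(z)\le z^2$, with $\phi(z)=z^2$ for $z\le1$.

The outputs are i.i.d. with mean $\bar y=1-e^{-\sigma^2/2}$. Thus
$$\mathrm E\phi(y-\bar y)\le\mathrm Ey^2-\bar y^2,\qquad\mathrm E\phi(y)\ge\mathrm Ey^2-\mathrm E[y^21\{y>1\}].$$
As $\sigma\to0$, we have $\bar y^2\sim\sigma^4/4$, while the last expectation is $o(\sigma^4)$. For every sufficiently small $\sigma>0$, the true parameter therefore does not minimize the limiting cost. By the uniform law of large numbers, the joint minimizer almost surely stays away from $p$ for large $t$.

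*The noise threshold cannot be dropped.* Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathrm F$ be the standard normal distribution function. Consider
$$x^+=w,\qquad y=e^{\mathrm i(p+2\pi\mathrm F(x))}+v,\qquad\mathbb P=[0,\pi].$$
Since $|p-q|\le\frac\pi2|e^{\mathrm ip}-e^{\mathrm iq}|$, all $t\ge2$ are excited for all $q$. For $\sigma=1$, however, the angles $2\pi\mathrm F(x_t)$ are independent and uniform on $[0,2\pi]$. The law of the outputs does not depend on $p$, so no estimator is consistent.

*Calmness cannot be dropped, however small the noise.* Let $g$ be smooth and odd, with $g=\pi/2$ on $[1,\infty)$. With $\mathbb P=[0,\pi]$ and $u\in\{0,1\}$, consider
$$x_1^+=w_1,\quad x_2^+=g(x_1)+w_2,\quad y_1=\sqrt{1+x_1^2}+v_1,\quad y_2=u\,e^{\mathrm i(x_2+p)}+v_2.$$
Every $t\ge3$ with $u_{t-1}=1$ is excited for all $q$, with $T=3$ and $\kappa=0$. Fix any $\sigma>0$. As $Y\to\infty$,
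$$\Pr(|x_1|<1\mid y_1\ge Y)\le\frac{\Pr(v_1\ge Y-\sqrt2)}{\Pr(|x_1|\ge2)\Pr(v_1\ge Y-\sqrt5)}\to0.$$
Choose $Y_l$, $l\ge1$, so that this conditional probability is at most $2^{-l-1}$.

The controller applies its $l$-th pulse $u_{t+1}=1$ at the first time $t$ after the previous trigger at which $y_{1,t}\ge Y_l$. Otherwise it applies $u=0$. Almost surely there are infinitely many pulses, and hence infinitely many excited times. With probability at least $1/2$, we have $|x_{1,t}|\ge1$ at all triggers.

On this event, replacing $x_1$ by $-x_1$ at all times and $p=0$ by $p=\pi$ leaves all data unchanged. The sign change also preserves the law of the noise. For one of these two parameters, any estimator therefore fails to converge to it with probability at least $1/4$.

## 7 Conclusion

For smooth i-IOSS systems with bounded derivatives and small additive Gaussian noise, deterministic excitation at calm times separates the exact output predictions of different parameters at every scale. The parameter can then be recovered exactly under persistent noise and arbitrary causal feedback. A logarithmic horizon suffices, and the excitation cycles may be arbitrarily rare. The rate is optimal up to an iterated logarithm.

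The recursive scheme is not claimed to have the deterministic error bound of [1], while the maximum likelihood estimator has the averaged bound of Theorem 14(a). Unknown covariances, degenerate or non-Gaussian noise, and efficient evaluation of the predictions are not covered here.

## Appendix A: Proofs of Lemmas 11, 12 and 8

Write $P_s(\xi_s,\xi_{s+1})=e^{-|r_s|^2/2}$ for $s\ge0$, and let $B_\varrho$ be the ball of radius $\varrho$ about the origin of $\mathbb R^n$.

**Proof of Lemma 11.** The residuals $d(x,q)$ are $(2\Lambda+2L^2|\theta|^2)$-calm at $t$. Using $(x,q)$ in the role of $(x,p)$ changes neither the coordinates $\xi$ nor their law. We may therefore assume that $\theta=0$.

Define the unnormalized measures $\rho_0=e^{-|r_{-1}|^2/2}d\xi_0$ and $\rho_{s+1}=\big(\int P_s\,d\rho_s\big)d\xi_{s+1}$, and put $\Psi_s=e^{U_s/8}$. From (16) and (17), we obtain for every $\varrho\ge1$
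$$\int P_s\Psi_{s+1}\,d\xi_{s+1}\le Ce^{|\delta_s|^2}\Psi_s^\eta,\tag{A.1}$$
$$\rho_{s+1}(B_1)\ge e^{-|\delta_s|^2-C\varrho^2}\rho_s(B_\varrho).\tag{A.2}$$
In addition, $\Psi_s^\eta\le e^{-\gamma\varrho^2}\Psi_s+e^{\varrho^2}1_{B_\varrho}$.

Let $\zeta_s=\rho_s(\Psi_s)/\rho_s(B_1)$. We insert the last bound in (A.1) and integrate against $\rho_s$. We then divide by $\rho_{s+1}(B_1)$, using (A.2) with radius $1$ for the first term and with radius $\varrho$ for the second. This gives
$$\zeta_{s+1}\le e^{2|\delta_s|^2}\big(Ce^{-\gamma\varrho^2}\zeta_s+e^{C\varrho^2}\big).$$
Since $U_0\le|R_{-1}|^2$, inequality (16) also gives $\zeta_0\le Ce^{2|\delta_{-1}|^2}$.

Choose $\varrho^2$ as a constant multiple of $\Lambda$ such that $Ce^{-\gamma\varrho^2}\le e^{-3\Lambda}$. Iteration and calmness yield
$$\zeta_{t-j}\le e^{C\Lambda}\sum_{i=1}^{t-j+1}e^{-3\Lambda(i-1)}e^{2\Lambda(i+j)}\le e^{C\Lambda(j+1)}.$$

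Finally, $\exp(\gamma\sum_{s=t-j}^t|\xi_s|^2)\le\Psi_t\prod_{s=t-j}^{t-1}\Psi_s^{1-\eta}$. We integrate the right side against the unnormalized path density, applying (A.1) successively for $s=t-1,\dots,t-j$. The result is at most $C^je^{\Lambda j}\rho_{t-j}(\Psi_{t-j})$. By (A.2), the normalizing constant is at least $e^{-(\Lambda+C)j}\rho_{t-j}(B_1)$. The expectation is thus at most $e^{C\Lambda j}\zeta_{t-j}$, as required. ∎

**Proof of Lemma 12.** All constants in this proof may depend on $\Lambda$ and $\Theta$. Let $\xi$ have the law underlying $\mathrm E_{t,\theta}$, and let $\xi'$ be independent of $\xi$. For (a), $\xi'$ has the same law and $j\le t$. For (b), $\xi'$ has the law underlying $\mathrm E'$ and $j=N$. Lemma 11 applies to $\xi'$ in both cases, in (b) after a time shift and with zero initial residual.

We claim that every square integrable function $\Phi$ of the two paths up to time $t-j$ satisfies
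$$\big|\mathrm E[\Phi\,(G(\xi_t)-G(\xi'_t))]\big|\le Ce^{-cj}(\mathrm E\Phi^2)^{1/2}.\tag{A.3}$$
This is clear for $j=0$, so let $j\ge1$.

For $s\in\mathbb I_{[t-j,t-1]}$, let $I_s$ be the indicator that $|\delta_s|,|\xi_s|,|\xi_{s+1}|,|\xi'_s|,|\xi'_{s+1}|$ are all at most $\varrho$. Then
$$\sum_s(1-I_s)\le\varrho^{-2}\Big(\Lambda j+2\sum_{s=t-j}^t\big(|\xi_s|^2+|\xi'_s|^2\big)\Big).$$
By Lemma 11 and Markov's inequality, we can fix $\varrho$, independently of $j$, so that $\sum_sI_s\ge j/2$ with probability at least $1-2e^{-j}$.

Put $\Pi_s=P_s(\xi_s,\xi_{s+1})P_s(\xi'_s,\xi'_{s+1})\le1$. There is a constant $\omega\in(0,1)$ such that $\Pi_s\ge\omega I_s$. Hence $\Pi_s^\circ=\Pi_s-\omega I_s$ satisfies $0\le\Pi_s^\circ\le(1-\omega)^{I_s}\Pi_s$. With all indices in $\mathbb I_{[t-j,t-1]}$, we expand the corresponding factor of the joint density as
$$\prod_s\Pi_s=\prod_s\Pi_s^\circ+\sum_s\Big(\prod_{i<s}\Pi_i\Big)\,\omega I_s\,\Big(\prod_{i>s}\Pi_i^\circ\Big).$$

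Consider the $s$-th term of the sum, and exchange $(\xi_{s+1},\dots,\xi_t)$ with $(\xi'_{s+1},\dots,\xi'_t)$. This leaves the term, the remaining factors of the density, and $\Phi$ unchanged. It reverses the sign of $G(\xi_t)-G(\xi'_t)$. The term therefore contributes zero.

The left side of (A.3) is thus at most $2\,\mathrm E[|\Phi|(1-\omega)^{\sum_sI_s}]$. By the Cauchy–Schwarz inequality, this is at most $2(\mathrm E\Phi^2)^{1/2}((1-\omega)^j+2e^{-j})^{1/2}$, which proves (A.3).

Statement (b) is the case $\Phi=1$. For (a), take $\Phi=\Phi_s(\xi_s,\xi_{s+1})$ and $j=t-s-1$. The left side of (A.3) is then $|\mathrm{Cov}_{t,\theta}(G(\xi_t),\Phi_s)|$. Calmness and Lemma 11 give $(\mathrm E\Phi_s^2)^{1/2}\le C(t-s)$. The claim follows from $\sum_{j\ge0}(j+1)e^{-cj}<\infty$. ∎

**Proof of Lemma 8.** Let $D$ be the diameter of $\mathbb P$.

(a) Set $d_s=0$ for $s<-1$. Assumption 1 and (6) give $|\bar d_s|^2\le C(D^2+\sum_{l\ge0}\bar\eta^{\,l}|d_{s-l}|^2)$. If $d$ is $\Lambda'$-calm at $t$, then for all $j\in\mathbb I_{[1,t+1]}$,
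$$\sum_{s=t-j}^{t-1}|\bar d_s|^2\le C\Big(D^2j+\Lambda'\sigma^2\sum_{l\ge0}\bar\eta^{\,l}(j+l)\Big)\le C(D^2+\Lambda'\sigma^2)j.$$
Thus $\bar\Lambda=C(D^2/\sigma^2+\Lambda')$ suffices.

(b) Put $\Theta=D/\sigma$, and use $(\bar x,q')$ in the role of $(x,p)$ in Section 4.1. Its residuals are $(2\bar\Lambda+2L^2\Theta^2)$-calm at $t$, and $\theta=(q-q')/\sigma$ satisfies $|\theta|\le\Theta$. By (20), the full information densities for $q$ and $q'$ differ by at most $C_\sigma|q-q'|$ in $L^1$.

For $N\le t$, the law in Lemma 12(b) is precisely the one defined by the cost (7). Hence $\|\pi_t^N(\cdot|q)-\pi_t(\cdot|q)\|_1\le C_\sigma e^{-N/C_\sigma}$. For $N>t$, this difference is zero. The same bound holds for $\ell$, because both output densities are images of the state densities under the same Markov kernel. The triangle inequality gives (10) and its analogue for $\pi$. ∎
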